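# Universal low-rank matrix recovery from $O(rd)$ local Clifford measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a $d\times d$ matrix of rank $r$, where $d=2^n$, from measurements that are tensor products of $n$ single-qubit operators. This is the measurement model of compressed quantum state tomography. Liu proved that a fixed set of $O(rd\log^6 d)$ Pauli measurements recovers all such matrices, whereas unstructured Gaussian measurements need only $O(rd)$.

We show that tensor product structure costs only a constant factor. With high probability, $O(rd)$ random tensor products of single-qubit Clifford matrices satisfy the lower half of the restricted isometry property. Nuclear-norm minimization then recovers every matrix of rank $r$, stably under noise, with no logarithmic factor in the number of measurements or in the error. No set of Pauli measurements can do this, since $\Omega(rd\log(d/r))$ of them are necessary. The proof combines a covering bound for the large values of the measurements with a convex potential built from Gaussian random matrices.

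## 1 Introduction

In low-rank matrix recovery, one is given $m$ linear measurements of a $d\times d$ matrix $M$ of rank $r$ and asked to find $M$. Counting dimensions shows that $m\ge rd$ is necessary. Gaussian measurements attain this order. With $m=O(rd)$, one draw of the measurements works for all $M$, and $M$ can be found by minimizing the nuclear norm, even from noisy data [2, 3].

In quantum state tomography, $M$ is the state of $n$ qubits, and Gaussian measurements are out of reach. The easy measurements are tensor products of single-qubit operators, of which the Pauli matrices are the standard example. Random Pauli measurements recover a fixed $M$ when $m=O(rd\log^2d)$ [4, 5]. Liu [1] showed that $O(rd\log^6d)$ of them have the restricted isometry property (RIP), and hence recover all $M$ at once. See [6] for the consequences in tomography and [7] for a recent survey. These results leave open whether logarithmic factors are an unavoidable price for measuring the qubits separately.

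We show that they are not. Replace the four Pauli matrices on each qubit by the 24 single-qubit Clifford matrices. Then $m=O(rd)$ random tensor products give universal and stable recovery, for every rank. The change of ensemble is essential: any set of Pauli matrices that merely distinguishes the states of rank $r$ has size $\Omega(rd\log(d/r))$.

To our knowledge, this is the first recovery guarantee of optimal order for products of single-qubit operators. Dimension counting gives injectivity for generic local observables [13], but gives neither an efficient algorithm nor dimension-free stability. Stable recovery with $m=O(rd)$ is known for several ensembles that act jointly on all qubits, including Gaussian rank-one measurements and matrices with independent entries [8, 9]. Huang and Li [10] recently added projective 4-designs to this list. Orbits of the full $n$-qubit Clifford group were treated in [11], with further factors of $r$ and $\log d$.

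Those results use the small-ball method [12], which requires each low-rank matrix to be detected by a constant fraction of the measurements. Our ensemble fails this requirement. For example, the measurement of $|0\cdots0\rangle\langle0\cdots0|$ is nonzero only with probability $(5/6)^n$, so its entire norm is carried by rare large values.

In tomography, our theorem gives a fixed list of $O(rd)$ local measurement settings from which any state of rank $r$ can be learned to trace-norm error $\varepsilon$, using $O(r^2d^2/\varepsilon^2)$ copies. For nonadaptive measurements with a bounded number of outcomes, both counts have optimal order.

The proof splits the measured values into layers according to their size, as in work on subsampled Fourier matrices [14, 15]. Such arguments lose logarithms in two places, and we deal with each by a separate lemma.

The first loss comes from specifying which measurements lie in a given layer. We show that the squared values above $T$ can be described with $O(rd/T^{1+\gamma})$ bits, for a constant $\gamma>0$. This beats the natural scale $rd/T$ by a power of $T$. The proof uses hypercontractivity and reveals the qubits one at a time.

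The second loss comes from adding up the layers. We charge them to the decrease of a convex potential. The idea of carrying one potential across many layers appears in Burstein, Iosevich and Krause [15], and uniform convexity plays a similar role in Guédon et al. [16]. The entropy potential in [15] has logarithmic range. We construct a potential that stays within a constant of the operator norm, using the random matrix inequalities of [17, 18].

We prove only the lower inequality in the RIP, which is the one needed for recovery. For the Clifford ensemble with $m=O(rd)$, the upper inequality is false in general.

Section 2 states the results, Section 3 proves the main theorem, and Section 4 lists open questions. The remaining propositions are proved in Sections A and B.

**Notation.** We write $(A,B)=\operatorname{tr}(A^*B)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors and random variables, $\|\cdot\|_p$ is the $\ell_p$ or $L_p$ norm. The letters $C,c$ denote positive absolute constants that may change from line to line. The $\varepsilon_i$ are independent uniform signs.

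## 2 Our Results

Let $\nu$ be a unitary 3-design on one qubit. This means that $U^{\otimes3}\otimes\bar U^{\otimes3}$ has the same mean under $\nu$ as under Haar measure. Examples are Haar measure itself and the uniform distribution on the 24 Clifford matrices [19]. Global phases play no role, so we take $U\in SU(2)$.

Let $U_1,\dots,U_n$ be independent with law $\nu$, and put
$$W=U_1\otimes\cdots\otimes U_n,\qquad f_X(W)=\sqrt d\,(W,X).$$
Then $\mathbb E|f_X|^2=\|X\|_F^2$. Given independent copies $W_1,\dots,W_m$ of $W$, the sampling operator is
$$(\mathcal A(X))_i=m^{-1/2}f_X(W_i),\qquad i=1,\dots,m.$$
This is the normalization of [1], with $\mathbb E\mathcal A^*\mathcal A=\mathcal I$.

These measurements are performed in the same way as Pauli measurements. One measures each qubit in an eigenbasis of its factor of $W^*$ and multiplies the observed eigenvalues. In the state $M$, the product has modulus one and mean $(W,M)$. No entangling gate is needed.

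From data $y=\mathcal A(M)+z$, we estimate $M$ by the matrix Dantzig selector or the matrix Lasso:
$$\hat M\in\arg\min\{\|X\|_*:\ \|\mathcal A^*(y-\mathcal A(X))\|\le\lambda\},\tag{1}$$
$$\hat M\in\arg\min\ \tfrac12\|\mathcal A(X)-y\|_2^2+2\lambda\|X\|_*\qquad(\lambda>0).\tag{2}$$

### 2.1 Lower RIP for Local Clifford Measurements

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, $r\ge1$ and $m\ge\delta^{-C}rd$. With probability at least $1-\exp(-\delta^Cm/d^{0.95})$,*
$$\|\mathcal A(X)\|_2\ge(1-\delta)\|X\|_F\quad\text{for all }X\in\mathbb C^{d\times d}\text{ with }\|X\|_*\le\sqrt r\,\|X\|_F.$$

The next two propositions show that the theorem cannot be transferred to Pauli matrices, and cannot be made two-sided for Clifford matrices.

**Proposition 2.2.** *Let $r\le d/2$ be a power of two. If the expectation values of a set of non-identity Pauli matrices distinguish all density matrices of rank at most $r$, then the set has at least $(d+1)(2r-1)\log_2(d/r)$ elements.*

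For pure states of two qubits the bound is 10. This matches the minimum of 11, counting the identity, found in [21].

**Proposition 2.3.** *Let $\nu$ be the Clifford distribution and let $m\ge d$. With probability tending to one as $n\to\infty$, some pure state $X$ has $\|\mathcal A(X)\|_2^2\ge c\,(d/m)\log\log d$.*

### 2.2 Applications

Write $M=M_r+M_c$, where $M_r$ is a best rank-$r$ approximation of $M$. Standard arguments [3, 9] turn Theorem 2.1 into error bounds.

**Proposition 2.4.** *Let $m\ge Crd$. With probability at least $1-\exp(-cm/d^{0.95})$, the following holds for all $M\in\mathbb C^{d\times d}$, all $z$, and all $\lambda\ge\|\mathcal A^*z\|$. The estimators (1) and (2) satisfy*
$$\|\hat M-M\|_*\le C\big(r\lambda+\|M_c\|_*\big),\qquad \|\hat M-M\|_F\le C\big(\sqrt r\,\lambda+\|M_c\|_*/\sqrt r\big).$$
*Moreover, with probability at least $0.99$, the operator $\mathcal A$ satisfies $\mathbb E_z\|\mathcal A^*z\|\le C\sqrt d\,\sigma$ for every noise vector with independent, centered, $\sigma$-subgaussian entries.*

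With noiseless data, every matrix of rank $r$ is recovered exactly. An arbitrary density matrix is recovered with Frobenius error $O(\sqrt{d/m})$.

Now divide $N\ge m$ copies of a state equally among the $m$ settings. By Hoeffding's inequality, the statistical noise is subgaussian with $\sigma=C\sqrt{d/N}$. Taking $\lambda=Cd/\sqrt N$ gives, with probability at least $0.99$ over the outcomes,
$$\|\hat M-M\|_*\le C\big(rd/\sqrt N+\|M_c\|_*\big).$$
So $O(r^2d^2/\varepsilon^2)$ copies suffice for a state of rank $r$. This matches the lower bound of Lowe and Nayak [20] for nonadaptive single-copy measurements with boundedly many outcomes. The Clifford measurements belong to that class, because their eigenvalues are 24th roots of unity.

## 3 Proof of the Lower RIP

### 3.1 Overview

We deduce Theorem 2.1 from three lemmas, which are proved in Sections 3.3–3.5. Throughout, $m\ge rd$, $\gamma=1/1000$, and
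$$K=\{X\in\mathbb C^{d\times d}:\ \|X\|_F\le1,\ \|X\|_*\le\sqrt r\}.$$

The first lemma controls the large values of $f_X$.

**Lemma 3.1.**

*(a) For $X\in K$, we have $\mathbb E|f_X|^3\le d^{0.47}$.*

*(b) For $2\le T\le d^{0.95}$, there is a set $\mathcal N\subset K$ with $\log|\mathcal N|\le Crd\,T^{-1-\gamma}$ such that each $X\in K$ has some $X'\in\mathcal N$ with*
$$\big\|\max(|f_X|^2,T)-\max(|f_{X'}|^2,T)\big\|_1\le CT^{-\gamma}.$$

A *weight* is a bounded nonnegative function of $W$. Let $\zeta_i$ be independent and uniform on the four points $(\pm1\pm\mathrm i)/\sqrt2$, and let $\xi_i$ be independent standard Gaussians. For a weight $g$, define
$$S_g=\frac1{\sqrt m}\sum_{i=1}^m\zeta_i\sqrt{g(W_i)}\,W_i,\qquad \rho=\frac1{\sqrt m}\,\mathbb E_\xi\Big\|\sum_{i=1}^m\xi_iW_i\Big\|.$$
A *potential* is a convex function $\Phi$ on $\mathbb C^{d\times d}$ that is 1-Lipschitz in the operator norm and satisfies $\Phi(H)\ge\|H\|$.

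**Lemma 3.2.**

*(a) We have $\mathbb E\rho\le C$. Also $\mathbb E\|S_g\|\le C$ for every weight with $\mathbb Eg\le1$ and $g\le d^{0.95}$.*

*(b) There is a potential with $\Phi(0)\le C$ such that, for every matrix $H$ and every weight with $\mathbb Eg\le1$ and $g\le d^{\gamma/2}$,*
$$\mathbb E\Phi(H+S_g)\le\Phi(H)+\mathbb Eg+Cd^{-\gamma/2}.$$

The triangle inequality would give an increment of order $\sqrt{\mathbb Eg}$. Having $\mathbb Eg$ instead is what allows us to sum over many layers.

**Layers.** Put $T_0=\delta^{-C_1}$, with $C_1$ a large absolute constant. The matrix Chernoff bound [29] shows that $\mathcal A^*\mathcal A\succeq(1-\delta)\mathcal I$ except with probability $d^2\exp(-\delta^2m/2d^2)$. This proves the theorem when $d^{0.95}<T_0^2$. Otherwise, choose $J\ge1$ and numbers $T_j$ with
$$T_0\le T_1\le T_0^2,\qquad T_{j+1}=T_j^{1+\gamma/2},\qquad T_{J+1}=d^{0.95}.$$
Then $T_{j+1}\ge2T_j$ and $J\le n$. Let $\varphi_j(x)=(\min(x,T_{j+1})-T_j)_+$, and put
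$$h_X=\min(|f_X|^2,d^{0.95})=\min(|f_X|^2,T_1)+\sum_{j=1}^J\varphi_j(|f_X|^2).$$
We will bound the mean of
$$D=\sup_{X\in K}\Big[\mathbb Eh_X-\frac1m\sum_ih_X(W_i)\Big].$$

Apply Lemma 3.1(b) with $T=T_j/2$, and let $X_j$ be the net point assigned to $X$. Define the weight
$$g_j=\min(|f_{X_j}|^2,T_{j+1})\,\mathbf 1\{|f_{X_j}|^2>T_j\}.$$
It takes values in $\{0\}\cup[T_j,T_{j+1}]$ and has mean at most 1. As $X$ varies, it ranges over a family $\mathcal G_j$ with $\log|\mathcal G_j|\le CmT_j^{-1-\gamma}$.

Both $\varphi_j(x)$ and $\varphi_j(2x)$ are 2-Lipschitz functions of $\max(x,T_j/2)$. Since $g_j\le2\varphi_j(2|f_{X_j}|^2)$ and $\sum_j\varphi_j(2x)\le2x$, every $X\in K$ satisfies
$$\sum_j\mathbb Eg_j\le4+C\sum_jT_j^{-\gamma}\le C.\tag{3}$$
Next, let
$$q_X=\min(|f_X|^2,T_1)+\sum_j\big(\min(|f_X|^2,g_j)-T_j\big)_+.$$
The $j$-th summand is the smaller of $\varphi_j(|f_X|^2)$ and $\varphi_j(|f_{X_j}|^2)$. Hence $q_X\le h_X$ and $\mathbb E(h_X-q_X)\le CT_1^{-\gamma}$. Symmetrization gives
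$$\mathbb ED\le CT_1^{-\gamma}+\frac2m\,\mathbb E\sup_{X\in K}\sum_i\varepsilon_iq_X(W_i).\tag{4}$$

**One layer.** For $g\in\mathcal G_j$, set
$$Z_{j,g}(X)=\frac1{4\sqrt{rdm}}\sum_i\varepsilon_i\big(\min(|f_X(W_i)|^2,g(W_i))-T_j\big)_+.$$
For $a\in\mathbb C^m$, let $H_a=\sum_ia_iW_i$. Given a potential $\Phi$, define
$$\Gamma_X(a)=\Phi(H_a)-r^{-1/2}\operatorname{Re}(H_a,X).$$
This is nonnegative for $X\in K$.

**Lemma 3.3.** *Fix $j$ and a potential $\Phi$. Suppose $\mathbb E\Phi(H+S_g)\le\Phi(H)+\eta(g)$ for all $H$ and all $g\in\mathcal G_j$. With probability at least $1-2\exp(-d^{0.04})$, the following holds. For all $g\in\mathcal G_j$, $X\in K$ and $\|a\|_1\le\sqrt m\,T_j^{-3}$, there is $b\in\mathbb C^m$ with $\|b\|_1\le\sqrt m\,T_j^{-1/3}$ and*
$$Z_{j,g}(X)\le\Gamma_X(a)-\Gamma_X(a+b)+\eta(g)+C\Big(\rho+\sqrt{\tfrac m{rd}}\Big)T_j^{-\gamma/4}.$$

**Summing the layers.** Only $O(1)$ layers have $T_{j+1}>d^{\gamma/2}$. For each of them, apply Lemma 3.3 with $\Phi=\|\cdot\|$ and $a=0$. Lemma 3.2(a) allows $\eta(g)=C$.

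For the other layers, use the potential from Lemma 3.2(b), with $\eta(g)=\mathbb Eg+Cd^{-\gamma/2}$. Fix an absolute integer $\ell$ with $(1+\gamma/2)^\ell\ge12$, and group these layers by their index modulo $\ell$.

Given $X$, go through one group in decreasing order of $j$. Start with $a=0$, and replace $a$ by $a+b$ after each layer. On reaching layer $j$,
$$\|a\|_1\le\sqrt m\sum_{k\ge1}T_j^{-12^k/3}\le\sqrt m\,T_j^{-3},$$
so the lemma applies again. The differences of $\Gamma_X$ telescope to at most $\Gamma_X(0)=\Phi(0)\le C$.

Using (3), we conclude that with probability at least $1-2n\exp(-d^{0.04})$,
$$\sup_{X\in K}\sum_jZ_{j,g_j}(X)\le C+C\Big(\rho+\sqrt{\tfrac m{rd}}\Big)T_1^{-\gamma/4}.$$
The exceptional event contributes at most $C/d$ to (4), since $q_X\le d$. The term $\min(|f_X|^2,T_1)$ is a $2\sqrt{T_1}$-Lipschitz function of $f_X$. By the contraction inequality (5) below and Lemma 3.2(a), it contributes at most $C\sqrt{T_1rd/m}$. Therefore
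$$\mathbb ED\le C\sqrt{T_1rd/m}+CT_1^{-\gamma/4}\le\delta/8,$$
if we first choose $C_1$ large and then the exponent in $m\ge\delta^{-C}rd$.

The functions $h_X$ take values in $[0,d^{0.95}]$ and have variance at most $d^{0.95}$. Bousquet's form of Talagrand's inequality [26, Theorem 12.5] gives $D\le\delta/2$, except with probability $\exp(-c\delta^2m/d^{0.95})$.

Finally, let $X\in K$ have $\|X\|_F=1$. Lemma 3.1(a) gives $\mathbb Eh_X\ge1-d^{0.47-0.475}\ge1-\delta/2$. Thus $\|\mathcal A(X)\|_2^2\ge\mathbb Eh_X-D\ge1-\delta$. This proves Theorem 2.1. ∎

### 3.2 Tools (contraction and random matrices)

We use Maurer's vector contraction inequality [24] in the following form. If $\psi_i:\mathbb C\to\mathbb R$ is $w_i$-Lipschitz, then
$$\mathbb E\sup_Y\Big[F(Y)+\sum_i\varepsilon_i\psi_i(z_i(Y))\Big]\le\mathbb E\sup_Y\Big[F(Y)+2\sum_iw_i\operatorname{Re}\big(\bar\zeta_iz_i(Y)\big)\Big].\tag{5}$$
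For one summand, twice the left side is at most $\sup_{Y,Y'}[F(Y)+F(Y')+w|z(Y)-z(Y')|]$. Use $|z|\le2\mathbb E|\operatorname{Re}\bar\zeta z|$, move the expectation outside, and remove the absolute value by the symmetry between $Y$ and $Y'$. Replacing the summands one at a time proves (5).

We also use two results on self-adjoint random matrices $Y$ of dimension $p$. Let $\sigma^2=\|\mathbb E(Y-\mathbb EY)^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $Y$.

**Fact 1** (Bandeira, Boedihardjo and van Handel [17]). *If $Y$ is centered Gaussian, then $\mathbb E\|Y\|\le2\sigma+C\sqrt{\sigma v}\log^{3/4}p$.*

**Fact 2** (Brailovskaya and van Handel [18, Section 2.2.1]). *Let $Y$ be a deterministic matrix plus a sum of independent centered matrices of norm at most $R$. Let $Y'$ be Gaussian with the same mean and covariance. For $t\ge0$,*
$$\Pr\Big[\|Y\|>\mathbb E\|Y'\|+C\big(vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)\Big]\le pe^{-t}.$$

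We apply both facts to general matrices through the Hermitian dilation.

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians. For a positive semidefinite superoperator $\mathcal D$, let $s(\mathcal D)$ be the supremum, over unit vectors $\psi$, of the two averages
$$\frac1d\sum_{l=1}^d\big(\psi e_l^*,\mathcal D(\psi e_l^*)\big),\qquad\frac1d\sum_{l=1}^d\big(e_l\psi^*,\mathcal D(e_l\psi^*)\big).$$
The dilation of $\mathcal D^{1/2}G$ has $\sigma^2=d\,s(\mathcal D)$ and $v^2\le C\|\mathcal D\|$. Fact 1 therefore gives
$$\mathbb E\|\mathcal D^{1/2}G\|\le C\sqrt{d\,s(\mathcal D)}+Cn^{3/2}\|\mathcal D\|^{1/2}.\tag{6}$$

For a bounded real function $g$ of $W$, define
$$\mathcal C_g(X)=d\,\mathbb E\big[g(W)(W,X)W\big].$$
Then $(X,\mathcal C_gX)=\mathbb E\,g|f_X|^2$. So $\mathcal C_g$ is self-adjoint and $\|\mathcal C_g\|\le\|g\|_\infty$.

The *support* of a Pauli matrix $Q$ is the set of qubits on which it is not the identity. Let $|Q|$ be its size. For Pauli matrices $P,Q$ with the same support, put
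$$\chi_{PQ}(W)=3^{|Q|/2}d^{-1}\operatorname{tr}(PWQW^*).$$
On one qubit, the nonconstant functions of this kind are $\sqrt3$ times the entries of the rotation matrix associated with $U$. Since $\nu$ is a 2-design, Schur orthogonality shows that the $\chi_{PQ}$ are orthonormal. Define
$$\hat g(P,Q)=\mathbb E\,g\chi_{PQ},\qquad\|g\|_\circ^2=\sum_{P,Q}(2/3)^{|Q|}\hat g(P,Q)^2.$$

**Lemma 3.4.**

*(a) If $g\ge0$, then $s(\mathcal C_g)=\mathbb Eg$.*

*(b) For real $g$, we have $s(|\mathcal C_g|)^2\le s(\mathcal C_g^2)\le\|g\|_\circ^2$.*

*(c) For every event $A$, we have $\|\mathbf 1_A\|_\circ^2\le\Pr(A)^{9/8}$.*

*Proof.* Part (a) holds because $W$ is unitary. The first inequality in (b) is Cauchy–Schwarz.

For the second inequality, the identity $\sum_QQYQ=d\operatorname{tr}(Y)I$ gives
$$\mathcal C_g(X)=\sum_QB_QXQ,\qquad B_Q=\mathbb E[gWQW^*]=3^{-|Q|/2}\sum_P\hat g(P,Q)P.$$
By orthogonality of the Pauli matrices,
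$$\frac1d\sum_l\|\mathcal C_g(\psi e_l^*)\|_F^2=\sum_Q\|B_Q\psi\|_2^2.$$
The matrix $B_Q$ acts on only $|Q|$ qubits. Bounding its operator norm by its Frobenius norm on those qubits gives $\|B_Q\|^2\le(2/3)^{|Q|}\sum_P\hat g(P,Q)^2$. This bounds the first average. For the second average, take adjoints, which replaces $W$ by $W^*$ and exchanges $P$ and $Q$.

For (c) we follow the usual proof of hypercontractivity [27, Chapters 9–10]. Consider the operator on real $L_2(\nu)$ that sends $F$ to $a+\frac49\xi$. Here $a=\mathbb EF$, and $\xi$ is the projection of $F$ onto the nine nonconstant one-qubit functions $\chi_{PQ}$. Their squares sum to 9, so $|\xi|\le3t$, where $t=\|\xi\|_2$. Hence
$$\mathbb E(a+\tfrac49\xi)^4\le a^4+1.19a^2t^2+1.06|a|t^3+0.36t^4\le(a^2+t^2)^2.$$
The operator is thus a contraction from $L_2$ to $L_4$. By Minkowski's inequality, so is its $n$-th tensor power. By duality, that power is a contraction from $L_{4/3}$ to $L_2$. For $h=\mathbf 1_A$, this and Bessel's inequality give
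$$\sum(2/3)^{4|Q|}\hat h(P,Q)^2\le\Pr(A)^{3/2},\qquad\sum\hat h(P,Q)^2\le\Pr(A).$$
Hölder's inequality with exponents $4$ and $4/3$ completes the proof. ∎

### 3.3 Proof of Lemma 3.1 (covering the large values)

Fix $X\in K$, and consider the martingale
$$F_k=\mathbb E\big[\,|f_X|^2\mid U_1,\dots,U_k\big],\qquad k=0,\dots,n.$$

**Step 1: growth.** We claim that
$$\mathbb E\big[F_k^{3/2}\mid U_1,\dots,U_{k-1}\big]\le2^{0.47}F_{k-1}^{3/2}.\tag{7}$$
Identify $SU(2)$ with the unit sphere in $\mathbb R^4$. With the earlier factors fixed, $F_k$ is a nonnegative quadratic form in $U_k$. Diagonalizing it writes $F_k$ as $F_{k-1}$ times a convex combination of variables $R=|\operatorname{tr}V^*U_k|^2$, with $V\in SU(2)$.

Each such $R$ lies in $[0,4]$. Since $\nu$ is a 3-design, its first three moments are the Haar values $1,2,5$. Using $(\sqrt R+\sqrt2)^2<12$, we get
$$4-2\sqrt2\,\mathbb ER^{3/2}=\mathbb ER(\sqrt R-\sqrt2)^2\ge\tfrac1{12}\mathbb ER(R-2)^2=\tfrac1{12}.$$
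So $\mathbb ER^{3/2}\le47/(24\sqrt2)<2^{0.47}$. Convexity gives (7), and iterating (7) gives part (a).

**Step 2: approximation on a given event.** Let $k\ge1$, let $A$ be an event depending on $U_1,\dots,U_k$, and let $0<\kappa\le1$. We construct a family of nonnegative functions of $U_1,\dots,U_k$, independent of $X$, whose size has logarithm at most
$$C\kappa^{-14}\,r\big(2^k\Pr(A)^{9/8}+n^3\big).\tag{8}$$
For each $X\in K$, it will contain a function $\tilde F$ with $\mathbb E\mathbf 1_A|F_k-\tilde F|\le\kappa$.

Let $K_k$ be the analogue of $K$ on the first $k$ qubits, and define $f_Y$ and $\mathcal C=\mathcal C_{\mathbf 1_A}$ on those qubits. Choose a maximal $\beta$-separated subset $\mathcal M\subset K_k$ for the seminorm $\|\mathcal CY\|_F$. Sudakov's inequality [25, Theorem 3.18], (6) and Lemma 3.4 give
$$\log|\mathcal M|\le C\beta^{-2}r\,(\mathbb E\|\mathcal CG\|)^2\le C\beta^{-2}r\big(2^k\Pr(A)^{9/8}+n^3\big).$$
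If $Y,Y'\in K_k$ are within $\beta$ in this seminorm, then $\mathbb E\mathbf 1_A|f_{Y-Y'}|^2\le2\beta$. By Cauchy–Schwarz,
$$\mathbb E\mathbf 1_A\big||f_Y|^2-|f_{Y'}|^2\big|\le2\sqrt{2\beta}.\tag{9}$$

Now let $u,u'$ be independent uniform sign vectors of length $2^{n-k}$, and set
$$Y=(I\otimes u^*)X(I\otimes u').$$
The entries of $U_{k+1}\otimes\cdots\otimes U_n$ are orthogonal in $L_2$, each with second moment $2^{k-n}$. It follows that $F_k=\mathbb E_Y|f_Y|^2$. Two applications of Khintchine's fourth moment inequality give $\mathbb E_Y|f_Y|^4\le9F_k^2$.

We also have $\mathbb E\|Y\|_F^2=\|X\|_F^2$ and $\mathbb E\|Y\|_*^2\le\|X\|_*^2$. The latter is an equality when $X$ has rank one, and follows in general from the singular value decomposition and Minkowski's inequality.

Take $L$ independent copies of $Y$. By Markov's inequality, some realization satisfies
$$\Big\|F_k-\frac1L\sum_{l=1}^L|f_{Y_l}|^2\Big\|_1\le\frac9{\sqrt L},\qquad\sum_{l=1}^L\big(\|Y_l\|_F^2+\|Y_l\|_*^2/r\big)\le6L.$$
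In particular, $Y_l\in\sqrt{6L}\,K_k$. Replace each $Y_l$ by a nearest point of $\sqrt{6L}\,\mathcal M$. By (9), the total error on $A$ is at most $9/\sqrt L+12L\sqrt{2\beta}$. This is at most $\kappa$ for $L=\lceil324\kappa^{-2}\rceil$ and $\beta=c\kappa^6$. There are at most $|\mathcal M|^L$ resulting functions, which proves (8).

**Step 3: revealing the qubits.** Set
$$\kappa=T^{-1/500},\qquad\tau_k=\kappa^2T\,2^{-0.95(n-k)}.$$
Since $\tau_0\le1<\tau_n$, there is a largest $k_0<n$ with $\tau_{k_0}\le1$. It satisfies $n-k_0\le C\log T$.

Let $A_{k_0}$ be the whole space. For $k=k_0+1,\dots,n$, apply Step 2 on $A_{k-1}$ to obtain $\tilde F_k$, and set
$$A_k=A_{k-1}\cap\{\tilde F_k\ge\tau_k\}.$$
Markov's inequality gives $\Pr(A_k)\le2/\tau_k$, and this also holds for $k=k_0$. Consequently,
$$2^k\Pr(A_{k-1})^{9/8}\le2^k\Pr(A_{k-1})^{1.05}\le C\kappa^{-2.1}d\,T^{-1.05}.$$
Also $n^3\le Cd\,T^{-1.05}$, since $T^{1.05}\le d^{0.9975}$. By (8), as $X$ varies, the number of possible sequences $(\tilde F_k)$ has logarithm at most
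$$C(\log T)\,\kappa^{-16.1}rd\,T^{-1.05}\le Crd\,T^{-1-\gamma}.$$

It remains to bound the mass discarded on $A_{k-1}\setminus A_k$. On the part where $F_k>2\tau_k$, we have $F_k\le2|F_k-\tilde F_k|$. This part depends only on the first $k$ factors, so the integral of $F_n$ over it is at most $2\kappa$. For the other part, (7) gives
$$\mathbb E\big[(F_n-T)_+\mathbf 1\{F_k\le2\tau_k\}\big]\le T^{-1/2}\,2^{0.47(n-k)}\sqrt{2\tau_k}\;\mathbb EF_k\le\sqrt2\,\kappa.$$
Summing over $k$,
$$\big\|\max(|f_X|^2,T)-\max(\mathbf 1_{A_n}\tilde F_n,T)\big\|_1\le C\kappa\log T\le CT^{-\gamma}.$$
Let $\mathcal N$ contain one matrix $X'\in K$ for each sequence that occurs. The triangle inequality gives part (b). ∎

### 3.4 Proof of Lemma 3.2 (constructing the potential)

The Gaussian matrix with the same covariance as $S_g$ is $G_g=d^{-1/2}\mathcal C_g^{1/2}G$. Here we use $\mathbb E\zeta_i^2=0$. By (6) and Lemma 3.4(a),
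$$\mathbb E\|G_g\|\le C\sqrt{\mathbb Eg}+C\sqrt{n^3\|g\|_\infty/d}.\tag{10}$$
Suppose $\mathbb Eg\le1$, and put $\theta=\sqrt{\|g\|_\infty/d}$. Since $m\ge d$, the parameters of $S_g$ satisfy $\sigma\le1$, $v\le C\theta$ and $R\le\theta$. For every fixed $H$, Fact 2 gives
$$\Pr\Big[\|H+S_g\|>\mathbb E\|H+G_g\|+C\big(\theta t^{1/2}+\theta^{1/3}t^{2/3}+\theta t\big)\Big]\le2de^{-t}.\tag{11}$$

**Part (a).** If $g\le d^{0.95}$, then $\theta\le d^{-0.025}$. Integrating (11) and using (10) gives $\mathbb E\|S_g\|\le C$.

For $\sum_{i\le k}\zeta_iW_i$, the parameters are $\sigma=\sqrt k$, $v\le C\sqrt{k/d}$ and $R=1$. Facts 1 and 2 bound its expected norm by $C(\sqrt k+n^2)$. By Jensen's inequality, a bound of the same form holds with $\varepsilon_i$ in place of $\zeta_i$. Writing $\xi_i=\varepsilon_i\int_0^\infty\mathbf 1\{|\xi_i|>t\}\,dt$, we obtain
$$\sqrt m\,\mathbb E\rho\le C\int_0^\infty\sqrt{m\Pr(|\xi_1|>t)}\,dt+Cn^2\,\mathbb E\max_i|\xi_i|\le C\sqrt m.$$

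**Part (b).** For a weight $h$, let $p(h)=\mathbb Eh+d^{-\gamma}\|h\|_\infty$. Define
$$\Phi(H)=\sup_h\big[\mathbb E\|H+G_h\|-p(h)\big],$$
where the supremum is over all weights. By (10), $\mathbb E\|G_h\|\le C_0\sqrt{p(h)}$ for an absolute constant $C_0$. Comparing with $h=0$ shows that
$$\|H\|\le\Phi(H)\le\|H\|+C,$$
and that the supremum may be restricted to $p(h)\le C_0^2$. As a supremum of convex 1-Lipschitz functions, $\Phi$ is a potential.

We next reduce the supremum to a small finite set. The number of coefficients $\hat h(P,Q)$ with $|Q|\le n/100$ is
$$\sum_{k\le n/100}\binom nk9^k\le(900e)^{n/100}\le d^{0.12}.$$
Partition the weights with $p(h)\le C_0^2$ by rounding these coefficients to multiples of $1/d$. Such weights have $\|h\|_\infty\le Cd^\gamma$, so there are at most $\exp(Cd^{1/8})$ cells. Two weights in the same cell satisfy
$$\|h-h'\|_\circ\le d^{-0.94}+C(2/3)^{n/200}d^\gamma\le Cd^{-\gamma}.$$

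We have $\mathcal C_h\preceq\mathcal C_{h'}+|\mathcal C_{h-h'}|$. Enlarging the covariance of a Gaussian can only increase the mean of a convex function. So (6) and Lemma 3.4(b) give
$$\mathbb E\|H+G_h\|\le\mathbb E\|H+G_{h'}\|+d^{-1/2}\,\mathbb E\big\||\mathcal C_{h-h'}|^{1/2}G\big\|\le\mathbb E\|H+G_{h'}\|+Cd^{-\gamma/2}.$$
From each cell choose a weight whose value of $p$ is within $d^{-\gamma/2}$ of the infimum on that cell. Call the resulting set $\mathcal R$. For all $H$,
$$\Phi(H)\le\max_{h\in\mathcal R}\big[\mathbb E\|H+G_h\|-p(h)\big]+Cd^{-\gamma/2}.\tag{12}$$

Now fix $H$ and a weight $g$ as in the statement. Take $S_g$, $G_g$ and the matrices $G_h$, $h\in\mathcal R$, to be independent. Put
$$\Delta_h=\|H+G_h+S_g\|-\mathbb E_{G_g}\|H+G_h+G_g\|.$$
Apply (11) conditionally on $G_h$, with $\theta\le d^{-0.499}$. A union bound over $\mathcal R$, integrated over $t\ge Cd^{1/8}$, gives $\mathbb E\max_h\Delta_h\le Cd^{-0.08}$.

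The sum $G_h+G_g$ has the law of $G_{h+g}$, and $p(h+g)\le p(h)+p(g)$. Applying (12) at $H+S_g$ therefore yields
$$\mathbb E\Phi(H+S_g)\le\max_{h\in\mathcal R}\big[\mathbb E\|H+G_{h+g}\|-p(h)\big]+Cd^{-\gamma/2}\le\Phi(H)+p(g)+Cd^{-\gamma/2}.$$
Since $p(g)\le\mathbb Eg+d^{-\gamma/2}$, this proves the lemma. ∎

### 3.5 Proof of Lemma 3.3 (charging one layer to the potential)

Write $T=T_j$, $T'=T^{1+\gamma/2}$ and $Z_g=Z_{j,g}$. Let $\Psi$ be the convex conjugate of $\Phi$, so that
$$\Phi(H)=\sup_Y\big[\operatorname{Re}(H,Y)-\Psi(Y)\big].$$
All suprema over $Y$ below are taken over the convex set where $\Psi$ is finite. This set lies in the nuclear unit ball, because $\Phi$ is 1-Lipschitz. Define
$$V(g,a)=\sup_Y\big[Z_g(\sqrt r\,Y)+\operatorname{Re}(H_a,Y)-\Psi(Y)\big].$$
The $i$-th summand of $Z_g(\sqrt r\,Y)$ is a Lipschitz function of $(W_i,Y)$, with constant
$$w_i=\tfrac12\sqrt{g(W_i)/m}.$$

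**Step 1: lattice points.** Let $\mathcal L$ consist of the vectors $a\in(T\sqrt m)^{-1}(\mathbb Z+\mathrm i\mathbb Z)^m$ with
$$\|\operatorname{Re}a\|_1+\|\operatorname{Im}a\|_1\le5\sqrt m\,T^{-3}.$$
Each has at most $5mT^{-2}$ nonzero entries. For $0<x<1$, the number of points of $\mathbb Z^{2m}$ with $\ell_1$ norm at most $k$ is at most $x^{-k}\big(\frac{1+x}{1-x}\big)^{2m}$. Taking $x=T^{-2}$ gives $\log|\mathcal L|\le CmT^{-2}\log T$.

Fix $g\in\mathcal G_j$ and $a\in\mathcal L$, and let $I$ be the support of $a$. Define $V'$ as $V(g,a)$, but with the summands $i\in I$ omitted from $Z_g$. Then
$$|V(g,a)-V'|\le\frac{|I|\,T'}{4\sqrt{rdm}}\le C\sqrt{\tfrac m{rd}}\;T^{-1/2}.$$
Condition on $(W_i)_{i\in I}$, which fixes $H_a$. By (5),
$$\mathbb EV'\le\mathbb E\Phi(H_a+S_g'),$$
where $S'_g$ is $S_g$ with the indices in $I$ omitted. By Jensen's inequality, we may add independent copies of the missing terms. Thus $\mathbb EV'\le\Phi(H_a)+\eta(g)$.

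Removing one more summand $i$ changes $V'$ by at most $g(W_i)/(4\sqrt{rdm})$. Also $\mathbb Eg^2\le T'$. The Doob martingale of $V'$ therefore has increments at most $T'/\sqrt{rdm}$ and total conditional variance at most $T'/(rd)$. The martingale Bernstein inequality gives
$$V'\le\Phi(H_a)+\eta(g)+C\sqrt{\tfrac m{rd}}\Big(\sqrt{T'u/m}+T'u/m\Big),$$
except with probability $e^{-u}$.

Take $u=CmT^{-1-\gamma}$, with $C$ large enough for a union bound over $\mathcal G_j\times\mathcal L$. Except with probability $\exp(-mT^{-1-\gamma})\le\exp(-d^{0.04})$, all pairs in this set satisfy
$$V(g,a)\le\Phi(H_a)+\eta(g)+C\sqrt{\tfrac m{rd}}\;T^{-\gamma/4}.$$

**Step 2: rounding.** Let $\|a\|_1\le\sqrt m\,T^{-3}$. Round the real and imaginary parts of its entries to adjacent multiples of $(T\sqrt m)^{-1}$, independently and without bias. Call the result $\tilde a$.

Rounding preserves the mean absolute value of each part, so $\tilde a\in\mathcal L$ with probability greater than $2/3$. Symmetrization and the contraction principle [25, Section 4.2] give $\mathbb E_{\tilde a}\|H_{\tilde a}-H_a\|\le C\rho/T$. Hence some $\tilde a\in\mathcal L$ has $\|H_{\tilde a}-H_a\|\le C\rho/T$.

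Both $V(g,a)$ and $\Phi(H_a)$ are 1-Lipschitz functions of $H_a$. So on the event of Step 1, for all $g\in\mathcal G_j$ and all such $a$,
$$V(g,a)\le\Phi(H_a)+\eta',\qquad\eta'=\eta(g)+C\Big(\rho+\sqrt{\tfrac m{rd}}\Big)T^{-\gamma/4}.\tag{13}$$

**Step 3: minimax.** Each $g\in\mathcal G_j$ has $\Pr(g>0)\le1/T$. By Chernoff's bound, every $g\in\mathcal G_j$ is nonzero on at most $2m/T$ sample points, except with probability $|\mathcal G_j|e^{-m/3T}\le\exp(-d^{0.04})$. Here we use that $T\ge T_0$ exceeds a large absolute constant. On this event, every vector in $B=\{b:|b_i|\le w_i\text{ for all }i\}$ satisfies
$$\|b\|_1\le\sqrt{mT'}/T\le\sqrt m\,T^{-1/3}.$$

Fix $X\in K$, and put $Y_0=X/\sqrt r$. The Lipschitz bounds give, for every $Y$,
$$Z_g(\sqrt r\,Y)\ge Z_g(X)+\min_{b\in B}\operatorname{Re}(H_b,Y-Y_0).$$
Substituting in (13),
$$Z_g(X)+\sup_Y\min_{b\in B}\big[\operatorname{Re}(H_{a+b},Y)-\Psi(Y)-\operatorname{Re}(H_b,Y_0)\big]\le\Phi(H_a)+\eta'.$$
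The bracket is concave in $Y$ and affine in $b$, and $B$ is compact and convex. By the minimax theorem, we may exchange the supremum and the minimum. Thus some $b\in B$ satisfies
$$Z_g(X)\le\Phi(H_a)-\Phi(H_{a+b})+\operatorname{Re}(H_b,Y_0)+\eta'=\Gamma_X(a)-\Gamma_X(a+b)+\eta'.\qquad∎$$

## 4 Outlook

Products of single-qubit operators can recover all low-rank matrices from as few measurements as Gaussian matrices, up to a constant factor. The constants in our proof are very large, and it would be useful to know how close they can be brought to the Gaussian ones.

Two other questions remain. First, Proposition 2.3 uses the finiteness of the Clifford group, and we do not know whether Haar-distributed factors give the two-sided RIP with $O(rd)$ measurements. Second, our theorem does not cover Hermitian products of randomly rotated Pauli matrices, since their factors do not form a 3-design.

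## References

[1] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *NIPS*, 2011. arXiv:1103.2816.

[2] B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52, 2010.

[3] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.

[4] D. Gross, Y.-K. Liu, S. Flammia, S. Becker, J. Eisert. Quantum state tomography via compressed sensing. *Phys. Rev. Lett.* 105, 2010.

[5] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[6] S. Flammia, D. Gross, Y.-K. Liu, J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity, and efficient estimators. *New J. Phys.* 14, 2012.

[7] Z. Qin, M. Wakin, Z. Zhu. Statistical and algorithmic foundations of probing quantum systems with compressive measurements: a review. arXiv:2605.27191.

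[8] R. Kueng, H. Rauhut, U. Terstiege. Low rank matrix recovery from rank one measurements. *Appl. Comput. Harmon. Anal.* 42, 2017.

[9] M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. *Inf. Inference* 5, 2016.

[10] G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671.

[11] R. Kueng, H. Zhu, D. Gross. Low rank matrix recovery from Clifford orbits. arXiv:1610.08070.

[12] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[13] M. Kech, M. Wolf. Constrained quantum tomography of semi-algebraic sets with applications to low-rank matrix recovery. *Inf. Inference* 6, 2017.

[14] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[15] W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

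[16] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24, 2008.

[17] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[18] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024. arXiv:2201.05142.

[19] Z. Webb. The Clifford group forms a unitary 3-design. *Quantum Inf. Comput.* 16, 2016. Also H. Zhu, *Phys. Rev. A* 96, 2017.

[20] A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.

[21] X. Ma et al. Pure state tomography with Pauli measurements. arXiv:1601.05379.

[22] S. Ball. The polynomial method in Galois geometries. In *Current Research Topics in Galois Geometry*, Nova, 2011.

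[23] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

[24] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[25] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[26] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[27] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[28] S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, F. Vatan. A new proof for the existence of mutually unbiased bases. *Algorithmica* 34, 2002.

[29] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## A Proofs of Propositions 2.2 and 2.3 (limits of the theorem)

**Proposition 2.2.** Subspaces are a familiar obstruction to sparse recovery from Hadamard measurements [23]. We apply this obstruction in $d+1$ bases at once.

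The non-identity Pauli matrices split into $d+1$ disjoint commuting classes [28]. In a joint eigenbasis, each class consists, up to signs, of the matrices
$$Z^a=\operatorname{diag}\big((-1)^{a\cdot x}\big)_{x\in\mathbb F_2^n},\qquad a\in\mathbb F_2^n\setminus\{0\}.$$
Fix a class. Let $B\subset\mathbb F_2^n$ consist of $0$ and the labels of its measured elements. Write $r=2^k$.

Let $E$ be an affine subspace of codimension $k+1$ with $0\notin E$. The matrix $\sum_{a\in E}Z^a$ has $r$ eigenvalues $|E|$, has $r$ eigenvalues $-|E|$, and has no other nonzero eigenvalues. It is therefore a multiple of the difference of two distinct states of rank $r$. It is orthogonal to every Pauli matrix outside $E$. Hence $B$ meets every affine subspace of codimension $k+1$.

We now use the known bound for such blocking sets [22], with its short proof. Pass to a minimal subset of $B$ with this property. Some subspace $E$ then meets $B$ in exactly one point. There are $2r-1$ affine subspaces $E'\supset E$ of dimension $n-k$, and they are disjoint outside $E$.

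The set $B\cap E'$ lies in no hyperplane of $E'$, since it would then miss the parallel hyperplane. It therefore has at least $n-k+1$ points. This gives $|B|\ge1+(2r-1)(n-k)$. Summing over the classes proves the proposition. ∎

**Proposition 2.3.** Let $k=\lfloor\frac12\log_{24}n\rfloor$, and consider a block of $k$ measurements. At each qubit, their factors form one of $24^k\le\sqrt n$ patterns.

Record the parity of the number of occurrences of each pattern among the first $\lfloor n/2\rfloor$ qubits, and again among the next $\lfloor n/2\rfloor$. These two records are independent and identically distributed, so they agree with probability at least $2^{-\sqrt n}$. If $n$ is odd, also require all $k$ factors on the last qubit to be the identity. This independent event has probability at least $n^{-1/2}$. There are at least $\lfloor 2^n/k\rfloor$ independent blocks, so with probability tending to one, some block meets these conditions.

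For that block, pair up qubits that have equal patterns. Let $\psi$ be the product of singlet states on the pairs, with any state on the leftover qubit. The singlet is fixed by $U\otimes U$ for all $U\in SU(2)$. So $W_i\psi=\pm\psi$ throughout the block, and $\|\mathcal A(\psi\psi^*)\|_2^2\ge kd/m$. ∎

## B Proof of Proposition 2.4 (error bounds)

Apply Theorem 2.1 with $\delta=1/2$ and with $128r$ in place of $r$. Every matrix $\Delta$ then satisfies
$$\|\Delta\|_F\le2\|\mathcal A(\Delta)\|_2+\|\Delta\|_*/(8\sqrt{2r}).\tag{14}$$

Let $\Delta=\hat M-M$. For (1), the matrix $M$ is feasible, so $\|\hat M\|_*\le\|M\|_*$ and $\|\mathcal A^*\mathcal A(\Delta)\|\le2\lambda$. For (2), comparing the objective at $\hat M$ and $M$ gives
$$\tfrac12\|\mathcal A(\Delta)\|_2^2\le\lambda\|\Delta\|_*+2\lambda\big(\|M\|_*-\|\hat M\|_*\big).$$
In both cases,
$$\|\hat M\|_*\le\|M\|_*+\tfrac12\|\Delta\|_*,\qquad\|\mathcal A(\Delta)\|_2^2\le6\lambda\|\Delta\|_*.\tag{15}$$

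Let $\Delta_2$ be the compression of $\Delta$ to the orthogonal complements of the row and column spaces of $M_r$. Put $\Delta_1=\Delta-\Delta_2$. Then $\|\Delta_1\|_*\le\sqrt{2r}\|\Delta\|_F$ and $\|M_r+\Delta_2\|_*=\|M_r\|_*+\|\Delta_2\|_*$. The triangle inequality gives
$$\|\hat M\|_*\ge\|M\|_*+\|\Delta\|_*-2\|\Delta_1\|_*-2\|M_c\|_*.$$
Combining this with (14) and (15),
$$\|\Delta\|_*\le4\|M_c\|_*+4\sqrt{2r}\,\|\Delta\|_F\le4\|M_c\|_*+C\sqrt{r\lambda\|\Delta\|_*}+\tfrac12\|\Delta\|_*.$$
This yields the nuclear-norm bound. Substituting it into (14) and (15) yields the Frobenius bound.

Finally, $\mathcal A^*z=\sqrt{d/m}\sum_iz_iW_i$. Treat the real and imaginary parts of $z$ separately. Symmetrization and comparison with Gaussian variables [25, Lemma 4.6] give $\mathbb E_z\|\mathcal A^*z\|\le C\sqrt d\,\sigma\rho$. By Lemma 3.2(a) and Markov's inequality, $\rho\le C$ with probability at least $0.99$. ∎
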